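# On the expressive power of self-normalized log-linear models

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-normalization trains a log-linear model to keep its log-normalizer near zero, so that raw scores can serve as probabilities. Andreas, Rabinovich, Klein and Jordan bounded the resulting loss of likelihood from above. They asked which distributions can be self-normalized, and what makes the others hard.

We show that on independent discrete features, self-normalized models are approximately shallow decision trees. If a model with $K$ labels has a log-normalizer within $\delta$ of zero with probability $1-\delta$, then its predictions are $\varepsilon$-close in Euclidean distance to those of a tree of depth $O_\varepsilon(\log^3K)$. The tolerance $\delta$ is polynomial in $\varepsilon$. It does not depend on $K$, the dimension, or the size of the weights. Conversely, every tree is a limit of exactly self-normalized models, once labels are split by leaf. We deduce lower bounds on the likelihood gap for every target distribution. We also show that the known upper bound is asymptotically attained, and that the known high-variance distribution is easy to self-normalize.

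## 1 Introduction

A log-linear classifier gives each label $y$ a positive score $s_y(x)$ and predicts

$$q(y\mid x)=s_y(x)\,e^{-A(x)},\qquad A(x)=\log\sum_{y=1}^K s_y(x).$$

When $K$ is large, computing $A(x)$ dominates the cost of prediction. Self-normalized training [5, 16] avoids this cost by choosing weights for which $A(x)\approx0$ on most inputs.

This requirement restricts what a model can express. Andreas et al. [1] began the study of that restriction. They proved upper bounds on the likelihood lost, and exhibited a distribution whose log-normalizer has large variance under every parameterization. They left four questions open:

1. How can self-normalizable distributions be characterized?
2. Are the upper bounds tight?
3. Does a simple property of the target give a lower bound?
4. Is the high-variance example stable?

This paper addresses these questions for inputs with independent discrete features, which include the uniform hypercube used for the variance bound in [1]. An unconstrained log-linear model can reach a confident prediction by adding many weak pieces of evidence. We prove that a self-normalized model cannot. Its confident predictions are determined by a few adaptively chosen features, however the other labels are used to balance the normalizer. Specifically, we give

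- an equivalence between self-normalization and the naive Bayes assumption, at tolerances that shrink with $\log K$ (Section 3);
- our main result, an approximation of every self-normalized model by a shallow decision tree, at a tolerance independent of $K$ (Section 4);
- lower bounds on the likelihood gap in terms of the target's distance from shallow trees (Section 4).

Section 5 applies these results to the tightness and stability questions, and Section 6 lists what remains open.

## 2 Problem background

Devlin et al. [5] obtain self-normalization by adding a multiple of $A(x)^2$ to the training loss. The same penalty is now used to stabilize language models, under the name *z-loss* [4]. Our results concern every model with a concentrated normalizer, so they do not depend on the training procedure.

To bound the likelihood gap from below, it is not enough to show that the target has a variable normalizer. One must exclude every model with similar predictions. Such a competitor may have very large weights, many labels of tiny probability, and an enormous normalizer on rare inputs. We allow all three.

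### Related work

Andreas and Klein [2] and Andreas et al. [1] give sufficient conditions for self-normalization. Arora et al. [3] prove that the normalizer concentrates for random isotropic embeddings. Goldberger and Melamud [7] bound it when the scores are close to the true log-probabilities. Ma and Collins [11] show that consistency of binary noise-contrastive estimation rests on a self-normalization assumption. These works do not describe what self-normalized models can compute.

The closest results come from query complexity, and concern scores that are multiples of indicators of conjunctions. Kahn, Saks and Smyth [10] proved Rudich's conjecture on families of conjunctions that cover most inputs exactly once, using a dual form of Reimer's inequality [13]. Smyth [15] showed that a Boolean function with approximate certificates of size $w$ on both sides is approximated by a tree of depth $O(w^2)$. Harsha, Jain and Radhakrishnan [9] proved a nearly quadratic bound under product distributions for weighted conjunctions whose total weight is exactly one at every input.

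We use the inequality of [10], and the strategy of querying influential variables comes from this literature. Our exponent is larger, and our conclusion concerns individual labels where theirs concerns sums over conjunctions. What is new is that the scores have arbitrary real weights on all features, so no certificates are given. Most of the proof consists of extracting certificates from self-normalization itself. The split of weights into a head and a tail is familiar from work on Rademacher sums and threshold functions [12, 14]. We also borrow the size ordering of Vitali's covering argument and the resampling identity of Stein's method.

## 3 Self-normalizable predictors

Throughout, $X=(X_1,\dots,X_d)$ has a product law $\mu=\bigotimes_i\mu_i$ on a finite set $\prod_i\Omega_i$. Every value of every feature has probability at least $\kappa\in(0,1/2]$. Logarithms are natural, and $K\ge2$.

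**Definition 1 (Log-linear models).** A model with $K$ labels has scores

$$s_y(x)=\exp\Big(b_y+\sum_{i=1}^d f_{yi}(x_i)\Big),$$

where $b_y\in\mathbb R$ and $f_{yi}:\Omega_i\to\mathbb R$ are arbitrary. We write $Z=\sum_ys_y$ and $A=\log Z$. The vector of predictions $q(y\mid x)=s_y(x)/Z(x)$ is denoted $q_x$.

This is multiclass logistic regression on binary or one-hot features.

**Definition 2 (Weak normalization).** A model is *weakly $\delta$-normalized* if $\mathbb P(|A(X)|>\delta)\le\delta$.

The condition of [1], $\mathbb E A(X)^2\le\delta^2$, implies weak $\delta^{2/3}$-normalization by Markov's inequality.

**Definition 3 (Decision trees).** A tree $t$ of depth $D$ adaptively reads at most $D$ distinct features of $x$. It then outputs a distribution $t_x$ on labels that depends only on the leaf reached.

**Observation.** *Decision trees self-normalize.* Describe a leaf $\ell$ by the pairs $(i,v)$ of features and values on its path. For $0<\xi<1$, let

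$$s_\ell(x)=\prod_{(i,v)\in\ell}\big((1-\xi)\mathbf 1\{x_i=v\}+\xi\mu_i(v)\big).$$

This is the probability of reaching $\ell$ when each reading is replaced by a fresh sample with probability $\xi$. The scores are therefore log-linear and sum to one at every $x$. There are at most $\kappa^{-D}$ leaves, and the correct one has score at least $1-D\xi$. To reproduce the outputs of the tree, use labels $(\ell,y)$ with scores $s_\ell(x)\,t(y\mid\ell)$, omitting those that vanish.

In this construction the features remain independent given the label. For a conditional distribution $p$, let $\mathrm{NB}(p)$ be the total variation distance from the joint law $\mu(x)p(y\mid x)$ to the set of *naive Bayes* laws $\pi_y\nu_y(x)$, in which each $\nu_y$ is a product measure.

**Proposition 1.** *(a) Every weakly $\delta$-normalized model satisfies $\mathrm{NB}(q)=O(\kappa^{-4}\delta^{1/5}\log K)$.*

*(b) If $\mathrm{NB}(p)<\delta^2\le1/4$, then some weakly $2\delta$-normalized model on the same labels has $\mathbb E\,\mathrm{TV}(p_X,q_X)\le2\delta^2$.*

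(The proof is in Appendix A. All $O(\cdot)$ constants are absolute.)

For fixed $K$ and $\kappa$, and in any dimension, a sequence of targets can thus be weakly self-normalized with vanishing tolerance and total variation error exactly when $\mathrm{NB}(p)\to0$. But part (a) says nothing when $\delta$ is fixed and $K$ grows, which is the regime that motivates self-normalization. We turn to it next.

## 4 Normalization and predictive power

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $0<\varepsilon\le1/2$, and let $q$ be a weakly $(\kappa\varepsilon)^C$-normalized model with $K$ labels. Then some decision tree $t$ of depth at most*

$$D=(\kappa\varepsilon)^{-C}\log^3K$$

*satisfies $\mathbb E\|q_X-t_X\|_2^2\le\varepsilon^2$.*

(The theorem is proved in Appendix B, and its corollaries in Appendix C.)

The proof divides the labels into *dense* ones, whose weights are spread over many features, and *sparse* ones.

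A dense label is rarely likely. If it were, moving the input along its weights would change $Z$, by convexity. The difficulty is that the direction depends on the label, so many typical inputs might be moved onto the same rare input. We exclude this by ordering the labels and then undoing the bias of each move.

Sparse labels have scores that are close to weighted sums of short conjunctions. Finally, once all influential features have been read, a conjunction favoring some labels can be imposed without lowering the other scores. Any remaining uncertainty in the predictions would therefore push $Z$ above one. The inequality of [10] shows that this would happen on a set of substantial probability.

For a target $p$ on $K$ labels, define

$$\Delta_p(\delta)=\inf\big\{\mathbb E\,\mathrm{KL}(p_X\|q_X):\ \mathbb E A(X)^2\le\delta^2\big\},$$

where $q$ ranges over models on the same labels. When $p$ is log-linear, this is the population form of the likelihood gap of [1]. Let $H(p)$ be the mean entropy of $p_X$. With $t$ ranging over trees of depth at most $D$, set

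$$\mathrm{dist}_D(p)=\min_t\big(\mathbb E\|p_X-t_X\|_2^2\big)^{1/2},\qquad \mathrm{acc}_D(p)=\max_t\mathbb E\langle p_X,t_X\rangle .$$

The second quantity is the best classification accuracy of such a tree.

**Corollary 3.** *With $\varepsilon$ and $D$ as in Theorem 2, if $\delta^{2/3}\le(\kappa\varepsilon)^C$, then every target $p$ satisfies*

$$\Delta_p(\delta)\ge\big(\mathrm{dist}_D(p)-\varepsilon\big)_+^2
\qquad\text{and}\qquad
\Delta_p(\delta)\ge\log\frac1{\mathrm{acc}_D(p)+\varepsilon}-H(p).$$

The theorem and the Observation together characterize confident classification. For a classifier $c$, let $D_\varepsilon(c)$ be the least depth of a tree that computes $c(X)$ with error at most $\varepsilon$. Let $K_\varepsilon(c)\ge2$ be the least number of labels in a weakly $(\kappa\varepsilon)^C$-normalized model that computes $c$ in the following sense. Each label is assigned to a class, and with probability at least $1-\varepsilon$, some label assigned to $c(X)$ has $q(y\mid X)\ge2/3$.

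**Corollary 4.** *For every classifier $c$,*

$$K_\varepsilon(c)\le2\kappa^{-D_\varepsilon(c)}
\qquad\text{and}\qquad
D_{7\varepsilon}(c)\le(\kappa\varepsilon)^{-C}\log^3K_\varepsilon(c).$$

So tree depth and the logarithm of the number of labels are polynomially equivalent, up to a constant factor in the error.

For models of bounded perplexity, the tree also approximates the whole predictive distribution.

**Corollary 5.** *The tree of Theorem 2 satisfies*

$$\mathbb E\,\mathrm{TV}(q_X,t_X)\le\frac{H(q)}{\log(1/\varepsilon)}+\sqrt\varepsilon.$$

Some assumption on the inputs is necessary, since appending $A(x)$ as a feature lets any model self-normalize. There is, however, a local version for dependent inputs. Suppose our assumptions hold conditionally on a variable $U$. For example, $X$ may be an arbitrary binary vector $U$ after independent dropout at a rate in $[\kappa,1-\kappa]$. A weakly $\delta$-normalized model is then weakly $\sqrt\delta$-normalized given $U$, except with probability $\sqrt\delta$. Theorem 2 gives a tree that depends on $U$.

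## 5 Hard and easy distributions

The bounds in [1] suggest that nearly deterministic targets are easy to self-normalize, and that targets with high normalizer variance are hard. Our first two examples show that neither holds in general.

**Example (the upper bound is attained).** Fix $K$. Let $X$ be uniform on $\{-1,1\}^{Km}$, and divide the features into $K$ blocks of size $m$. Let $p(y\mid x)$ be proportional to the exponential of the sum of block $y$.

As $m\to\infty$, the block sums divided by $\sqrt m$ converge to independent Gaussians. This remains true after conditioning on any bounded number of features. Hence $H(p)\to0$, and $\mathrm{acc}_D(p)\to1/K$ for each fixed $D$. For $\delta^{2/3}\le(\varepsilon/2)^C$, Corollary 3 gives

$$\liminf_{m\to\infty}\Delta_p(\delta)\ge\log K-\log(1+K\varepsilon).$$

The general upper bound of [1] is at most $\mathbb E\,\mathrm{KL}(p_X\|\mathrm{Unif})\le\log K$. It is therefore attained as $m\to\infty$ and then $\delta\to0$. The target is almost deterministic, yet self-normalization loses its entire likelihood advantage over uniform guessing.

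**Example (the high-variance distribution is easy).** The construction in [1] has $X$ uniform on $\{0,1\}^d$ and scores $e^{\alpha\eta_y^\top x}$. Up to a common positive factor,

$$\eta_1=\Big(-1,\tfrac1{d-1},\dots,\tfrac1{d-1}\Big),\qquad \eta_2=\tfrac1{d(d-1)}(1,\dots,1),\qquad \eta_y=0\quad(y>2).$$

The variance bound of [1] for this model grows like $\alpha^2$.

Label 2 has the unique largest score when $x_1=1$, and label 1 does when $x_1=0$ and $x\ne0$. So as $\alpha\to\infty$, the predictions depend only on $x_1$ and $\mathbf 1\{x=0\}$. The scores $s_y(x)=\mathbb P(Y=y\mid X_1=x_1)$ are log-linear and exactly normalized, and their excess loss is $I(X;Y\mid X_1)$. In the limit this is at most the entropy of $\mathbf 1\{X=0\}$. Thus

$$\limsup_{\alpha\to\infty}\Delta_p(0)\le(d+1)2^{-d}.$$

An exponentially small change in the distribution removes all of the variance.

**Example (entropy matters in Corollary 5).** On the uniform cube $\{-1,1\}^d$, take $2d$ labels $(i,v)$, $v=\pm1$, with scores $(1+vx_i/2)/(2d)$. Then $Z\equiv1$. Each unread feature contributes at least $1/(4d)$ to the mean total variation error of a tree, so depth $D$ gives error at least $(1-D/d)/4$. Euclidean distance therefore cannot be replaced by total variation in Theorem 2.

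## 6 Conclusions

On independent features, self-normalization limits a log-linear model to the accuracy of a shallow decision tree, and label splitting lets it match any tree. The result is structural: the powers of $\varepsilon$ and $\kappa$ in our proof are far too large for numerical use. Several questions remain.

1. **What is the right depth?** The Observation shows that order $\log K$ can be necessary, and we prove that order $\log^3K$ suffices.
2. **Do trees also predict sums of many unlikely labels?** Lemma 9 shows this for sets of sparse labels. We do not know it for arbitrary sets at a tolerance independent of $K$.
3. **How much dependence is enough to escape the theorem?** Learned representations can have strongly dependent features. It is open whether a single shallow tree still suffices for Markov chains or other weakly dependent inputs.

## A Naive Bayes structure

By adjusting $b_y$, assume $\mathbb Ef_{yi}(X_i)=0$. Put

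$$o_{yi}=\max f_{yi}-\min f_{yi},\qquad r_{yi}=\min(o_{yi},1).$$

Then $|f_{yi}|\le o_{yi}$. Changing feature $i$ multiplies $s_y$ by at least $e^{-o_{yi}}\ge1-r_{yi}$.

We use Esseen's concentration inequality [6]. If $\xi_i$ are independent, $\xi_i'$ are independent copies, and $\lambda\ge1$, then

$$\mathbb P\Big(\Big|\sum_i\xi_i\Big|\le\lambda\Big)\le O(\lambda)\Big(\sum_i\mathbb E\min\{(\xi_i-\xi_i')^2,1\}\Big)^{-1/2}.$$

**Lemma 6.** *Let $q$ be weakly $\delta$-normalized, with $0<\delta\le2^{-10}$. For a large absolute constant $C_1$, set*

$$\beta=16\sqrt\delta,\qquad k=C_1\kappa^{-2}\log^2(1/\delta)\log(K/\delta),\qquad \mathcal Y_0=\Big\{y:\sum_ir_{yi}^2\le k\Big\}.$$

*Then the set*

$$G=\Big\{x:\sum_y\big|q(y\mid x)-s_y(x)\mathbf 1\{y\in\mathcal Y_0\}\big|\le\beta\Big\}$$

*has $\mu(G^c)\le\beta$.*

*Proof.* Draw $Y\sim q_X$. Let $m=\lceil50\log(K/\delta)\rceil$ and $\lambda=\log(1/\delta)$. Let $S$ contain each coordinate independently with probability $1/m$, and obtain $X'$ by redrawing $X_S$ from $\mu$. Put $W=\log(s_Y(X')/s_Y(X))$.

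We have $X'\sim\mu$ and $\mathbb E[q(Y\mid X')/q(Y\mid X)]=1$. Weak normalization and Markov's inequality give

$$\mathbb P(W>\lambda)\le2\delta+e^{2\delta-\lambda}\le4\delta.\tag{1}$$

Fix $y\notin\mathcal Y_0$ with $\mathbb P(Y=y)\ge\delta/K$. The law of $X$ given $Y=y$ has divergence at most $\log(K/\delta)$ from $\mu$. Divergence from a product measure is superadditive over disjoint blocks, and $S$ is distributed as one block of a random partition into $m$ blocks. So conditioning on $Y=y$ changes the law of $(S,X_S)$ by at most $1/50$ in divergence. By Pinsker's inequality, it changes it by at most $1/10$ in total variation.

Without the conditioning, the variables $\xi_i=\mathbf 1\{i\in S\}(f_{yi}(X_i')-f_{yi}(X_i))$ are independent and symmetric. They satisfy

$$\mathbb E\min\{(\xi_i-\xi_i')^2,1\}\ge\kappa^2r_{yi}^2/m.$$

For large $C_1$, Esseen's inequality gives $\mathbb P(|\sum_i\xi_i|\le\lambda)\le1/5$, so $\mathbb P(\sum_i\xi_i>\lambda)\ge2/5$. Therefore $\mathbb P(W>\lambda\mid Y=y)\ge3/10$.

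Labels with $\mathbb P(Y=y)<\delta/K$ have total probability at most $\delta$. With (1), this gives $\mathbb P(Y\notin\mathcal Y_0)\le15\delta$. Outside a set of probability $\delta+15\sqrt\delta\le\beta$, we thus have $|A(x)|\le\delta$ and $q_x(\mathcal Y_0^c)\le\sqrt\delta$. There the sum defining $G$ is at most $e^\delta-1+\sqrt\delta\le\beta$. ∎

Write $Z_0=\sum_{y\in\mathcal Y_0}s_y$. On $G$ we have $|Z_0-1|\le\beta$.

*Proof of Proposition 1 (self-normalization and naive Bayes).*

(a) We may assume $\delta\le2^{-10}$. For $y\in\mathcal Y_0$, let $m_y=\mathbb Es_y(X)$ and $\nu_y=s_y\mu/m_y$, a product measure. The density of its $i$th marginal with respect to $\mu_i$ has mean one and maximum at most $1/\kappa$. Its minimum is at least $1-r_{yi}$ times its maximum. So this density is within $r_{yi}/\kappa$ of one.

Starting from $x$, redraw each coordinate with probability $\rho=\kappa^2/k$. Let $b(x)$ be the probability of landing in $G^c$ when new values come from $\mu$. Then $\mathbb Eb(X)\le\beta$.

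If new values come from $\nu_y$ instead, the likelihood ratio has second moment at most $\prod_i(1+\rho r_{yi}^2/\kappa^2)\le e$. By Cauchy–Schwarz, the probability of landing in $G^c$ is then at most $\sqrt{e\,b(x)}$. This second chain is reversible for $\nu_y$ and has spectral gap $\rho$, so

$$\rho\,\nu_y(G)\nu_y(G^c)\le\mathbb E_{\nu_y}\big[\mathbf 1_G\sqrt{e\,b}\big].$$

Multiplying by $m_y$, summing, and using $Z_0\le2$ on $G$, we get

$$\sum_ym_y\nu_y(G)\nu_y(G^c)\le2\sqrt{e\beta}/\rho.$$

The joint law $\mu(x)q(y\mid x)$ is within $\ell_1$ distance $2\beta$ of the measure $m_y\nu_y(G)\,\nu_y(x\mid G)$, $y\in\mathcal Y_0$. Replacing $\nu_y(\cdot\mid G)$ by $\nu_y$ costs twice the last sum. Rescaling to total mass one at most doubles the distance. Hence

$$\mathrm{NB}(q)=O(\kappa^{-2}k\sqrt\beta)=O(\kappa^{-4}\delta^{1/5}\log K).$$

(b) Choose a naive Bayes law $\pi_y\nu_y$ of full support within distance $\delta^2$. The scores $s_y=\pi_y\nu_y/\mu$ are log-linear, and $\mathbb E\|s(X)-p_X\|_1\le2\delta^2$. Thus $\mathbb E|Z-1|\le2\delta^2$, and

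$$\mathbb P(|A|>2\delta)\le\mathbb P(|Z-1|>\delta)\le2\delta.$$

Since $\|q_x-s(x)\|_1=|Z(x)-1|$, the total variation bound follows. ∎

## B Decision tree approximation

We prove Theorem 2 with mean squared error $O(\varepsilon)$, for $\varepsilon$ below a small absolute constant. Replacing $\varepsilon$ by a small multiple of $\varepsilon^2$ then gives the stated form. Set

$$\sigma=\varepsilon^4,\qquad\beta=\kappa^4\varepsilon^{20},\qquad\delta=(\beta/16)^2,\qquad\tau=\frac{\beta^3}{6k},$$

with $k$, $\mathcal Y_0$ and $G$ from Lemma 6. Note that $k\ge\log(K/\beta)\ge1$. In B.1 and B.2, the model's labels are restricted to $\mathcal Y_0$. Define

$$N(y)=\max\Big\{\sum_ia_ir_{yi}:\ 0\le a_i\le\tau,\ \sum_ia_i^2\le1\Big\}.$$

Call $y\in\mathcal Y_0$ *dense* if $N(y)>\sigma$, and *sparse* otherwise.

### B.1 Dense labels

**Lemma 7.** *The probability that some dense label has $s_y(X)\ge\varepsilon$ is $O(\varepsilon)$.*

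*Proof.* **Moves.** Let $\bar f_{zi}=f_{zi}\mathbf 1\{o_{zi}\le1\}$ and $L_z(x)=\sum_i\bar f_{zi}(x_i)$. Call $x$ *regular* if $|L_z(x)|\le3k$ for all $z$.

Take $\rho\le\tau$ and mean-zero functions $u_i:\Omega_i\to[-1,1]$. A *$(\rho,u)$-move* redraws each coordinate, independently with probability $\rho$, from $(1+u_i)\mu_i$. If it takes a regular $x$ to $\tilde x$, then for each $z$,

$$\mathbb P\Big(\Big|\log\frac{s_z(\tilde x)}{s_z(x)}-\rho\sum_i\mathbb E_{\mu_i}[u_i\bar f_{zi}]\Big|>\beta\Big)\le\beta.\tag{2}$$

To see this, note that at most $k$ coordinates have $o_{zi}>1$. Except with probability $\tau k$, none of them is redrawn, and the log-ratio equals $L_z(\tilde x)-L_z(x)$. This difference has variance at most $\tau k$. Its mean differs from the centering in (2) by $\rho|L_z(x)|\le\beta/2$. By Chebyshev's inequality, the total failure probability is at most $\tau k(1+4/\beta^2)\le\beta$.

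**Directions.** Order the dense labels by increasing $N$, breaking ties arbitrarily, and write $\prec$ for this order. For dense $y$, let $a_y$ be a maximizer in the definition of $N(y)$, multiplied by $\sigma/N(y)$. Put

$$g_{yi}=a_{yi}f_{yi}/o_{yi},\qquad\lambda_{yz}=\sum_i\mathbb E_{\mu_i}[g_{yi}\bar f_{zi}],$$

with $g_{yi}=0$ when $o_{yi}=0$. Then $|g_{yi}|\le a_{yi}\le\tau$ and $|\lambda_{yz}|\le\sum_ia_{yi}r_{zi}$. Also $\sum_ia_{yi}r_{yi}=\sigma$ and $\mathbb Ef_{yi}^2\ge\kappa o_{yi}^2/2$. Consequently

$$|\lambda_{yz}|\le\sqrt k\ \text{ for all }z,\qquad|\lambda_{yz}|\le\sigma\ \text{ for }z\preceq y,\qquad\lambda_{yy}\ge\frac\kappa2(\sigma-\tau k)\ge\frac{\kappa\sigma}4.\tag{3}$$

Let $E$ be the event that $X\in G$, that $X$ is regular, and that some dense label has score at least $\varepsilon$ at $X$. On $E$, let $Y_*$ be the first such label. Obtain $X^+$ and $X^-$ from $X$ by conditionally independent $(\tau,\pm g_{Y_*}/\tau)$-moves.

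For fixed $y$, these moves take $\mu$ to the product measures with densities $\Lambda_y^\pm(x)=\prod_i(1\pm g_{yi}(x_i))$. Hence

$$\mathbb P(E,\ Y_*=y,\ X^\pm=x)\le\Lambda_y^\pm(x)\mu(x).\tag{4}$$

Under $\Lambda_y^\pm\mu$, the mean of $L_z$ is $\pm\lambda_{yz}$. Hoeffding's inequality, (3), and a union bound over $y,z$ give, for each sign,

$$\mathbb P(E,\ X^\pm\text{ not regular})\le2K^2e^{-8k}\le\beta.$$

Likewise, $X$ is regular except with probability $\beta$. It suffices to prove $\mathbb P(E)=O(\varepsilon)$.

**Few labels lead to the same point.** Let $n=\lceil30/\varepsilon\rceil$. Call a dense label *visible* at $x$ if it is among the first $n$ dense labels with score at least $\varepsilon/e$ at $x$. We claim that, for each sign,

$$\mathbb P(E,\ Y_*\text{ not visible at }X^\pm)\le4\beta.\tag{5}$$

By (2) and (3), the score of $Y_*$ falls below $\varepsilon/e$ with probability at most $\beta$. Irregularity of $X^\pm$ costs another $\beta$. The remaining case is that $X^\pm$ is regular and $n$ labels $z\prec Y_*$ have score at least $\varepsilon/e$ there.

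Apply a $(\tau/(1+\tau),\mp g_{Y_*}/\tau)$-move to $X^\pm$, obtaining $X''$. In each coordinate, the final value comes from the first redraw with probability $\tau/(1+\tau)$, and from the second with the same probability. The two tilts cancel. So given $X$, the point $X''$ is obtained by redrawing from $\mu$ at rate $2\tau/(1+\tau)$, whatever $Y_*$ is. This kernel preserves $\mu$, and therefore $\mathbb P(E,\ X''\notin G)\le\beta$.

In the remaining case, (2) and (3) show that each of the $n$ earlier labels keeps a score of at least $\varepsilon/e^2$ with probability at least $1-\beta$. By Markov's inequality, at least half of them do so with probability at least $1/2$. Then $Z_0(X'')\ge n\varepsilon/(2e^2)>2$, so $X''\notin G$. The remaining case thus has probability at most $2\beta$, which proves (5).

**The moved points are typical.** Write $\Lambda^\pm=\Lambda^\pm_{Y_*}(X^\pm)$. At most $n$ labels are visible at any point. So (4) gives, for every set $B$ and every $R>0$,

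$$\mathbb P(E,\ Y_*\text{ visible at }X^\pm,\ \Lambda^\pm\le R,\ X^\pm\in B)\le nR\,\mu(B).\tag{6}$$

Take $B$ to be the whole space and $R=\varepsilon/n$. With (5), this shows that both $\Lambda^+$ and $\Lambda^-$ exceed $\varepsilon/n$, outside a part of $E$ of probability $O(\varepsilon)$.

Next, for $X$ in $E$ with $Y_*=y$, direct computation gives

$$\mathbb E[\Lambda^+\Lambda^-\mid X]=\prod_i\Big((1+\mathbb E_{\mu_i}g_{yi}^2)^2-(1-\tau)^2g_{yi}(X_i)^2\Big)\le\prod_i(1+a_{yi}^2)^2\le e^2.$$

So $\Lambda^+\Lambda^-\le e^2/\varepsilon$ except with probability $\varepsilon$. Combined with the lower bounds, this makes each factor at most $e^2n/\varepsilon^2$. Apply (6) with this value of $R$ and with $B=G^c$:

$$\mathbb P(E,\ X^+\notin G\text{ or }X^-\notin G)=O(\varepsilon+n^2\beta/\varepsilon^2)=O(\varepsilon).\tag{7}$$

**Convexity.** Fix $X$ in $E$, and let $y=Y_*$. Call $z$ *steady* if its log-score changes by $\lambda_{yz}$ and $-\lambda_{yz}$ under the two moves, each up to an error of $\beta$. A steady label satisfies

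$$s_z(X^+)+s_z(X^-)\ge2e^{-\beta}s_z(X)\cosh\lambda_{yz}.$$

By (2), the total score at $X$ of the unsteady labels has mean at most $4\beta$. So with probability at least $1/2$, this total is at most $\sqrt\beta$ and $y$ is steady. Using $s_y(X)\ge\varepsilon$ and (3), we then have

$$Z_0(X^+)+Z_0(X^-)\ge2e^{-\beta}\Big(1-\beta-\sqrt\beta+\frac{\kappa^2\varepsilon^9}{32}\Big)>2(1+\beta).$$

The last step holds because $\sqrt\beta=\kappa^2\varepsilon^{10}$ and $\varepsilon$ is small. Thus one of $X^\pm$ lies outside $G$. By (7), $\mathbb P(E)=O(\varepsilon)$. ∎

### B.2 Sparse labels

For sparse $y$, define the *head* $H_y=\{i:r_{yi}>\sigma\tau\}$. For all sparse $y$ and $z$,

$$\sum_{i\in H_y}r_{yi}\le\frac\sigma\tau,\qquad\sum_{i\notin H_y}r_{yi}r_{zi}\le\sigma^2.\tag{8}$$

To prove this, take $a_i=\min(\tau,r_{yi}/\sigma)$, and let

$$Q=\sum_ia_ir_{yi}=\tau\sum_{i\in H_y}r_{yi}+\frac1\sigma\sum_{i\notin H_y}r_{yi}^2.$$

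Then $\sum_ia_i^2\le Q/\sigma$. If $Q>\sigma$, the feasible vector $a\sqrt{\sigma/Q}$ would give $N(y)\ge\sqrt{\sigma Q}>\sigma$. Hence $Q\le\sigma$, which gives the first bound. It also shows that the vector $(r_{yi}\mathbf 1\{i\notin H_y\}/\sigma)_i$ is feasible. Testing $N(z)\le\sigma$ on this vector gives the second bound.

Let $R_y(x)=\sum_{i\notin H_y}f_{yi}(x_i)$. The truncated score $\tilde s_y=s_ye^{-R_y}$ depends only on the head.

**Lemma 8.** *With probability $1-O(\varepsilon^2)$,*

$$\sum_{y\ \mathrm{sparse}}|s_y(X)-\tilde s_y(X)|\le12\varepsilon^2.$$

*Proof.* Let $(w_y)$ be either $(s_y)$ or $(\tilde s_y)$, indexed by the sparse labels. Add a label $0$ with $w_0=1$ and all weights zero. Put $W=\sum_yw_y$ and $h_y=w_y/W$. Let $\phi$ be clipping to $[-1,1]$, and let $\Phi_y=h_y\phi(R_y)$. We show that

$$\mathbb E\sum_yR_y(X)\Phi_y(X)\le13\sigma^2.\tag{9}$$

Let $X^i$ be $X$ with coordinate $i$ redrawn. By independence, $\mathbb E[f_{yi}(X_i)\Phi_y(X^i)]=0$. Subtracting these terms bounds the left side of (9) by

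$$\sum_y\sum_{i\notin H_y}r_{yi}\,\mathbb E|\Phi_y(X)-\Phi_y(X^i)|\le\sigma^2+\sum_y\sum_{i\notin H_y}r_{yi}\,\mathbb E|h_y(X)-h_y(X^i)|.$$

Write $h_y(X)-h_y(X^i)=\sum_z(U_z-V_z)$, where

$$U_z=h_y(X)h_z(X^i),\qquad V_z=h_y(X^i)h_z(X).$$

Since $|\log(U_z/V_z)|\le o_{yi}+o_{zi}$, we have $|U_z-V_z|\le(r_{yi}+r_{zi})\max(U_z,V_z)$. There are two kinds of terms.

- If $i\in H_z$, then $r_{yi}\le\sigma\tau<r_{zi}$. Summing over $y$ first, these terms contribute at most
$$4\sigma\tau\sum_z\mathbb Eh_z\sum_{i\in H_z}r_{zi}\le4\sigma^2.$$
- If $i\notin H_z$, then $w_y$ and $w_z$ each change by a factor of at most $2$. So $\max(U_z,V_z)$ is at most $2h_yh_z$, evaluated at whichever of $X$ and $X^i$ has the smaller $W$. These terms contribute at most
$$4\sum_{y,z}\mathbb E[h_yh_z]\sum_{i\notin H_y}r_{yi}(r_{yi}+r_{zi})\le8\sigma^2.$$

Both estimates use (8), and together they prove (9).

Since $R\phi(R)\ge\min(|R|,1)^2$, Cauchy–Schwarz gives $\mathbb E\sum_yh_y\min(|R_y|,1)\le4\varepsilon^4$. So with probability $1-O(\varepsilon^2)$, this sum is at most $\varepsilon^2$ for both choices of $w$, and $X\in G$.

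On that event, let $\Gamma$ be the sum in the lemma. The two values of $W$ are at most $3$ and $3+\Gamma$. Since $|s_y-\tilde s_y|\le(s_y+\tilde s_y)\min(|R_y|,1)$, we get $\Gamma\le\varepsilon^2(6+\Gamma)$. Hence $\Gamma\le12\varepsilon^2$. ∎

### B.3 Growing the tree

Let $\hat s_y$ be $\tilde s_y$ for sparse labels, $s_y$ for dense labels, and $0$ outside $\mathcal Y_0$. Write $\hat s_{\mathcal A}=\sum_{y\in\mathcal A}\hat s_y$. By Lemmas 6 and 8, the set

$$\hat G=\{x:\|q_x-\hat s(x)\|_1\le\varepsilon/2\}$$

has probability $1-O(\varepsilon^2)$. On $\hat G$, the total of the $\hat s_y$ is within $\varepsilon/2$ of one. Define

$$I_i(x)=\mathbf 1_{\hat G}(x)\sum_y\hat s_y(x)r_{yi}^2,\qquad\theta=\tau^2\varepsilon^{12}.$$

Grow a tree as follows. At each node, read an unread feature $i$ with $\mathbb E[I_i(X)\mid\text{node}]\ge\theta$, and stop if there is none. Summing over internal nodes, weighted by their probabilities, gives

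$$\theta\,\mathbb E[\text{number of features read}]\le\mathbb E\sum_{i\text{ read}}I_i(X)\le2k.\tag{10}$$

Let $X'$ be a conditionally independent copy of $X$ given its leaf.

We use the inequality of Kahn, Saks and Smyth [10]; see also [8, Theorem 1.5]. Let $V,V'$ be independent samples from a product measure $\nu$ on a finite product space, and let $F,F'$ be events. Say that $(V,V')$ *certifies $(F,F')$ disjointly* if there is a set $S$ of coordinates such that every point agreeing with $V$ on $S$ lies in $F$, and every point agreeing with $V'$ outside $S$ lies in $F'$. Then

$$\mathbb P\big((V,V')\text{ certifies }(F,F')\text{ disjointly}\big)\le\nu(F\cap F').\tag{11}$$

**Lemma 9.** *For every set $\mathcal A$ of sparse labels,*

$$\mathbb P\big(|\hat s_{\mathcal A}(X)-\hat s_{\mathcal A}(X')|\ge4\varepsilon\big)=O(\varepsilon).$$

*Proof.* **Sampling conjunctions.** Let $M=\varepsilon^{-4}$ and $m_{yi}=\min e^{f_{yi}}$. For each $y\in\mathcal A$, each $T\subseteq H_y$, and each assignment $v$ to $T$, draw a Poisson number of copies of the conjunction $\{x_T=v\}$, with mean

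$$Me^{b_y}\prod_{i\in T}\big(e^{f_{yi}(v_i)}-m_{yi}\big)\prod_{i\in H_y\setminus T}m_{yi}.$$

These draws are independent of each other and of $(X,X')$. Let $P(x)$ count the copies that $x$ satisfies. Expanding the product over $H_y$ shows that $P(x)$ is Poisson with mean $M\hat s_{\mathcal A}(x)$. By Chebyshev's inequality, the random set

$$B=\hat G^c\cup\{x:|P(x)/M-\hat s_{\mathcal A}(x)|\ge\varepsilon/2\}$$

has $\mathbb E\mu(B)=O(\varepsilon^2)$.

Let $S$ be the set of unread coordinates that occur in copies satisfied by $X$. For $i\in H_y$, the mean number of copies with label $y$ that involve $i$ and are satisfied by $x$ is

$$M\hat s_y(x)\big(1-m_{yi}e^{-f_{yi}(x_i)}\big)\le M\hat s_y(x)r_{yi}.$$

By (8), $\mathbb E[|S|\mid X]\le2M/\tau$ when $X\in\hat G$.

**Effect on the other labels.** Changing $X'$ arbitrarily on $S$ lowers $\hat s_{\mathcal A^c}$ by at most

$$L=\sum_{i\in S}\sum_y\hat s_y(X')r_{yi}.$$

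For an unread $i$, the stopping rule and Cauchy–Schwarz give

$$\mathbb E\Big[\mathbf 1_{\hat G}(X')\sum_y\hat s_y(X')r_{yi}\ \Big|\ \text{leaf}\Big]\le\sqrt{2\theta}.$$

Given the leaf, $X'$ is independent of $(X,S)$. Hence

$$\mathbb E\big[L\,\mathbf 1\{X,X'\in\hat G\}\big]\le2M\sqrt{2\theta}/\tau\le3\varepsilon^2.$$

So with probability $1-O(\varepsilon)$,

$$X\notin B,\qquad X'\in\hat G,\qquad L\le\varepsilon.\tag{12}$$

**Disjoint certificates.** For integers $0\le j\le2/\varepsilon$, put

$$F_j=\{P/M\ge j\varepsilon\},\qquad F_j'=\{\hat s_{\mathcal A^c}\ge1-(j-1)\varepsilon\}.$$

Outside $B$ we have $P/M+\hat s_{\mathcal A^c}<1+\varepsilon$. Therefore $F_j\cap F_j'\subseteq B$.

Suppose that (12) holds and $\hat s_{\mathcal A}(X)\ge\hat s_{\mathcal A}(X')+4\varepsilon$. Take $j=\lfloor P(X)/(M\varepsilon)\rfloor$. Then $j\le2/\varepsilon$, and

$$j\varepsilon\ge\hat s_{\mathcal A}(X)-\tfrac32\varepsilon\ge\hat s_{\mathcal A}(X')+\tfrac52\varepsilon.$$

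Every point of the leaf that agrees with $X$ on $S$ satisfies all the copies that $X$ does, so it lies in $F_j$. Every point that agrees with $X'$ outside $S$ has

$$\hat s_{\mathcal A^c}\ge1-\tfrac12\varepsilon-\hat s_{\mathcal A}(X')-L\ge1-(j-1)\varepsilon,$$

so it lies in $F_j'$. Thus $(X,X')$ certifies $(F_j,F_j')$ disjointly within the leaf.

Apply (11) to the product measure on each leaf, for each $j$ and each outcome of the Poisson draws. Averaging and summing over $j$ bounds the probability of this case by $(2/\varepsilon+1)\,\mathbb E\mu(B)=O(\varepsilon)$. Exchanging $X$ and $X'$ completes the proof. ∎

*Proof of Theorem 2 (self-normalized models are close to trees).* Let $e_y=q(y\mid X)-q(y\mid X')$. By Lemma 9 and the definition of $\hat G$,

$$\mathbb E\Big(\sum_{y\in\mathcal A}e_y\Big)^2=O(\varepsilon)$$

for every set $\mathcal A$ of sparse labels. The tree does not depend on $\mathcal A$. For a uniformly random such set, the average of the square is at least $\frac14\sum_{y\text{ sparse}}e_y^2$. Hence $\mathbb E\sum_{y\text{ sparse}}e_y^2=O(\varepsilon)$.

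For the other labels, Lemmas 6 and 7 give

$$\mathbb E\sum_{y\text{ not sparse}}q(y\mid X)^2\le\mathbb E\max_{y\text{ not sparse}}q(y\mid X)=O(\varepsilon),$$

and the same holds for $X'$. Let each leaf output $\mathbb E[q_X\mid\text{leaf}]$. Then

$$\mathbb E\|q_X-t_X\|_2^2=\tfrac12\,\mathbb E\|q_X-q_{X'}\|_2^2=O(\varepsilon).$$

Finally, cut the tree at depth $2k/(\theta\varepsilon)$, with arbitrary outputs at the new leaves. By (10), this changes the output with probability at most $\varepsilon$, which adds at most $2\varepsilon$ to the error. The depth is at most

$$\frac{2k}{\theta\varepsilon}=\frac{72\,k^3}{\beta^6\varepsilon^{13}}\le(\kappa\varepsilon)^{-O(1)}\log^3K,$$

and the tolerance used is $\delta=\kappa^8\varepsilon^{40}/256$. ∎

## C Accuracy bounds

*Proof of Corollary 3 (lower bounds on the likelihood gap).* Every feasible $q$ is weakly $\delta^{2/3}$-normalized. Let $t$ be its tree from Theorem 2. Since $p_x-q_x$ sums to zero, Pinsker's inequality gives

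$$\mathrm{KL}(p_x\|q_x)\ge\tfrac12\|p_x-q_x\|_1^2\ge\|p_x-q_x\|_2^2.$$

The first bound follows from the triangle inequality.

For the second, draw $Y\sim p_X$. Then

$$\mathbb E\,q(Y\mid X)=\mathbb E\langle p_X,q_X\rangle\le\mathbb E\langle p_X,t_X\rangle+\varepsilon\le\mathrm{acc}_D(p)+\varepsilon.$$

Apply Jensen's inequality to $-\log q(Y\mid X)$ and subtract $H(p)$. ∎

*Proof of Corollary 4 (depth and number of labels).* The first inequality is the Observation with small $\xi$. For a tree of depth zero, use two constant scores $2/3$ and $1/3$.

For the second, take the tree of Theorem 2 and output the class of its most likely label. If $q(y\mid x)\ge2/3$ and $\|q_x-t_x\|_2<1/6$, that label is $y$. The distance condition fails with probability at most $6\varepsilon$. ∎

*Proof of Corollary 5 (total variation).* Labels with $q(y\mid x)<\varepsilon$ have total probability at most the entropy of $q_x$ divided by $\log(1/\varepsilon)$. There are at most $1/\varepsilon$ other labels. By Cauchy–Schwarz, they contribute at most $\varepsilon^{-1/2}\|q_x-t_x\|_2$ to

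$$\mathrm{TV}(q_x,t_x)=\sum_y\big(q(y\mid x)-t_x(y)\big)_+.$$

Taking expectations gives the claim. ∎
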